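# The Pickup and Delivery Problem: Smallest Formulations Without Additional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—The integer program of Ruland and Rodin for the uncapacitated single-vehicle pickup and delivery problem with $n$ customers has on the order of $4^n$ constraints. This paper shows that the smallest formulation without additional variables has $3^{n-o(n)}$ inequalities, whether the variables are undirected edges or directed arcs. With edge variables, the lower bound persists even if all traveling salesman constraints are supplied free. With arc variables it does not, since $O(2.9^n)$ further inequalities then suffice.

**Keywords**—Integer programming, Relaxation complexity, Pickup and delivery problem.

## 1. INTRODUCTION

In the Pickup and Delivery Problem (PDP) considered here, one vehicle of unlimited capacity travels between two depots and serves $n$ customers on the way. Every customer has an origin and a destination, and the origin has to be reached first. Without this precedence condition, the problem is a Traveling Salesman Problem (TSP).

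Ruland and Rodin [1] wrote the PDP as an integer program with one variable per edge. They took the subtour elimination constraints from the TSP and added precedence constraints, which remove the tours that deliver a customer too early. Each class has on the order of $4^n$ members. Many other valid inequalities are known [1,2], and one of them can remove infeasible tours belonging to many different cutsets. This raises the question of how small a formulation can be when arbitrary inequalities in these variables are allowed.

We determine the answer up to a subexponential factor. The base 4 can be lowered to 3, and no further. The precedence condition alone is responsible: $3^{n-o(n)}$ inequalities are needed even on top of a complete description of the TSP polytope. Directed arc variables also require $3^{n-o(n)}$ inequalities in total, but there the precedence condition alone is exponentially cheaper.

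The number of inequalities needed to describe a set of 0–1 points was studied by Jeroslow [3]. The closest earlier work is that of Kaibel and Weltge [4], who named the quantity *relaxation complexity*. For the TSP on an even number $n$ of cities, they constructed $2^{n/2-2}$ infeasible points, no two of which violate the same valid inequality. Their points contain subtours, so they do not measure the cost of precedence. We know of no earlier lower bound specific to the PDP.

Like [4], we compare an infeasible point with feasible ones obtained by exchanging edges. We then bound the fraction of a large family of such points that one inequality can remove. The counting uses the container method [5–7] and the convexity argument of Kővári, Sós and Turán [8]; the versions needed are proved below. The upper bound $3^n$ is elementary. It uses the successor inequalities of Balas, Fischetti and Pulleyblank [9], indexed by the sets that underlie the dynamic program of Psaraftis [10].

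## 2. ROUTES AND FORMULATIONS

The notation follows [1]. The depots are $+0$ and $-0$. Customer $i\in\{1,\dots,n\}$ has origin $+i$ and destination $-i$, which are called its *stops*. The graph has the edge $(+0,-0)$, the edges $(+0,+i)$ and $(-0,-i)$, and an edge between every two stops.

A *tour* is a Hamiltonian cycle containing $(+0,-0)$, read as a path from $+0$ to $-0$. Customer $i$ is *violated* if $-i$ precedes $+i$. A *feasible route* is a tour with no violated customer. Edge sets are identified with their characteristic vectors, and an inequality is *valid* if every feasible route satisfies it.

Write $\delta(v)$ for the edges at $v$, $[U:U']$ for the edges between $U$ and $U'$, and $x(F)$ for the sum of $x$ over $F$. The integer program of [1] has the constraints

$$x\ge 0,\qquad x(+0,-0)=1,\qquad x(\delta(v))=2\quad\text{for all }v,\tag{1}$$

$$x([U:\bar U])\ge 2\quad\text{for all proper nonempty vertex sets }U,\tag{2}$$

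$$x([U:\bar U])\ge 4\quad\text{whenever }+0,-i\in U\text{ and }-0,+i\in\bar U\text{ for some }i.\tag{3}$$

There are $4^n-3^n$ sets $U$ in (3).

A *formulation* is a system of linear inequalities in $x$, with arbitrary real coefficients, whose integer solutions are exactly the feasible routes. An equation counts as two inequalities. Define

- $\mathrm{rc}(n)$ as the least number of inequalities in a formulation, and
- $\mathrm{pc}(n)$ as the least number of valid inequalities such that every infeasible *tour* violates one of them.

Thus $\mathrm{pc}(n)$ is the price of the precedence condition when all TSP constraints are free, and $\mathrm{pc}(n)\le\mathrm{rc}(n)$.

The *directed model* has a variable for each of the arcs $(-0,+0)$, $(+0,+i)$ and $(-i,-0)$, and for each ordered pair of distinct stops. Tours are oriented from $+0$ to $-0$ and closed by $(-0,+0)$. The corresponding numbers are $\mathrm{rc}_d(n)$ and $\mathrm{pc}_d(n)$.

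THEOREM 2.1. *As $n\to\infty$,*

$$3^{\,n-O(n^{33/34}\log n)}\le \mathrm{pc}(n)\le\mathrm{rc}(n)\le 3^n+O(n^2).$$

*The same lower and upper bounds hold for $\mathrm{rc}_d(n)$.*

The upper bounds are proved in Section 3 and the lower bounds in Sections 4 and 5. Section 6 shows that $\mathrm{pc}_d(n)=O(2.9^n)$.

## 3. A SMALLER FORMULATION

Call a set $I$ of stops *closed* if $-i\in I$ implies $+i\in I$. There are $3^n$ closed sets. Let $\Gamma(I)$ be the set of stops $v\notin I$ for which $I\cup\{v\}$ is closed.

THEOREM 3.1. *The constraints (1), together with*

$$x\big([\,I\cup\{+0\}:\Gamma(I)\,]\big)\ge1\tag{4}$$

*for every closed set $I$ other than the set of all stops, are a formulation. The same is true in the directed model, with in-degree and out-degree equations in (1) and the arcs from $I\cup\{+0\}$ to $\Gamma(I)$ in (4).*

PROOF. On a feasible route, the first stop outside $I$ belongs to $\Gamma(I)$ and is entered from $I\cup\{+0\}$. Hence (4) is valid.

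Let $x$ be an integer solution of (1). Apart from the edge between the depots, $x$ consists of a path from $+0$ to $-0$ and disjoint cycles, where an edge of value 2 counts as a cycle. Follow the path for as long as the set of visited stops remains closed. Let $I$ be the set reached and $v$ the next vertex.

If $I$ contains all stops, then $x$ is a feasible route. Otherwise $v\notin\Gamma(I)$. The only edges of $x$ leaving $I\cup\{+0\}$ lead to $v$ and to $-0$, so the left side of (4) is zero. The argument is the same for arcs. ∎

REMARK 3.2. In the last case, either $v=-0$ and $U=I\cup\{+0,-0\}$ violates (2), or $v=-i$ with $+i\notin I$ and $U=I\cup\{+0,-i\}$ violates (3). So at most $(1+n/3)3^n$ of the original constraints (2) and (3) are needed.

## 4. TWO FAMILIES OF INFEASIBLE POINTS

The points constructed here divide almost all customers into three equal groups $A$, $B$ and $C$. We will show that a valid inequality, if it removes many of these points, must nearly determine the group of every customer. Simple exchanges force it to tell $B$ from $A$ and from $C$. To force it to tell $A$ from $C$, we visit some stops in a folded order.

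### 4.1. Arrangements

Fix integers $L\ge1$ and $m\ge2$, and put $K=6L$ and $\nu=Km$. Assume $\nu<n$, and let $M=\{1,\dots,\nu\}$. There are $K$ *names*,

$$A_1,\dots,A_{2L},\qquad B_1,\dots,B_{2L},\qquad C_1,\dots,C_{2L}.$$

An *arrangement* $\sigma$ divides $M$ into $K$ ordered lists of $m$ customers, one list for each name. There are $\nu!$ arrangements. A *link* of a list is a pair $(a,b)$ such that $b$ immediately follows $a$ in that list.

For $Y\in\{A,B,C\}$, concatenate the lists in three ways, always keeping the order inside each list:

$$\begin{aligned}
Y^{\uparrow}&=Y_1,Y_2,\dots,Y_{2L},\\
Y^{\downarrow}&=Y_{2L},Y_{2L-1},\dots,Y_1,\\
Y^{\wedge}&=Y_1,Y_3,\dots,Y_{2L-1},Y_{2L},Y_{2L-2},\dots,Y_2.
\end{aligned}$$

The folded order $Y^\wedge$ has the following property.

> (F) If $p$ is odd and $q$ is even, then $Y_p$ precedes $Y_q$, and every $Y_k$ with $k>\max(p,q)$ lies between them.

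For a sequence $X$ of customers, $+X$ and $-X$ denote the sequences of their origins and of their destinations.

The tour $T(\sigma)$ consists of the two paths

$$\langle +0,\ +A^\uparrow,\ +B^\uparrow,\ -A^\wedge,\ -n\rangle,\qquad
\langle -0,\ -C^\uparrow,\ -B^\uparrow,\ +C^\wedge,\ +n\rangle\tag{5}$$

and the edges $(-n,+n)$ and $(+0,-0)$. Read from $+0$, it traverses the second path backward. It therefore visits, in order,

$$A\text{-origins},\ B\text{-origins},\ A\text{-destinations},\ -n,\ +n,\ C\text{-origins},\ B\text{-destinations},\ C\text{-destinations}.$$

Its only violated customer is $n$.

The arc set $D(\sigma)$ consists of the arc $(-0,+0)$, the directed path

$$\langle +0,\ +A^\uparrow,\ +B^\uparrow,\ -B^\uparrow,\ -C^\downarrow,\ -0\rangle,$$

and a separate directed cycle through $-A^\wedge,\ +C^\wedge$.

In both constructions, the customers not yet mentioned are served one at a time directly after $+0$. No operation below affects them, and we omit them from the notation.

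### 4.2. Rotations

For every link $(a,b)$, both $(+a,+b)$ and $(-a,-b)$ are edges of $T(\sigma)$ and arcs of $D(\sigma)$.

A *pattern* $(s;X_1,\dots,X_k)$ consists of a sign $s$ and $k\in\{2,3\}$ distinct names. There are at most $2K^3$ patterns. A *rotation* of the pattern chooses a link $(a_i,b_i)$ of each list $X_i$ and replaces

$$(sa_i,\,sb_i)\quad\text{by}\quad(sa_i,\,sb_{i+1}),\qquad i=1,\dots,k,$$

where $b_{k+1}=b_1$.

THEOREM 4.1. *Let $i,j,p,q,r\in\{1,\dots,2L\}$, with $p$ odd, $q$ even and $r>\max(p,q)$ in (c) and (d). For any choice of links, each of the following operations turns $T(\sigma)$, and also $D(\sigma)$, into a feasible route:*

(a) *a rotation of $(+;B_i,C_j)$;*

(b) *a rotation of $(-;B_i,A_j)$;*

(c) *a rotation of $(-;A_p,A_q,C_j)$ followed by a rotation of $(+;A_r,C_j)$;*

(d) *a rotation of $(+;C_p,C_q,A_j)$ followed by a rotation of $(-;C_r,A_j)$.*

PROOF. First consider $T(\sigma)$. Suppose $n$ is the only violated customer of a tour, and a segment of the tour contains both stops of $n$ but not both stops of any other customer. Then reversing the segment gives a feasible route.

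In (a), the tour reads $\dots,+a_1,+b_1,\dots,+b_2,+a_2,\dots$, and the rotation reverses the segment from $+b_1$ to $+b_2$. Besides $\pm n$, this segment contains only $B$-origins, $A$-destinations and $C$-origins. The result is feasible.

In (c), the tour reads

$$\dots,-a_1,-b_1,\dots,-a_2,-b_2,\dots,-b_3,-a_3,\dots.$$

The first rotation removes the segment $W$ from $-b_1$ to $-a_2$ and reinserts it, reversed, between $-b_3$ and $-a_3$. This position follows every origin, so $n$ is still the only violated customer. By (F), $W$ contains the destinations of all lists $A_k$ with $k\ge r$.

The second rotation reverses a segment that starts inside $+A_r$ and ends inside $+C_j$. Besides $\pm n$, its origins belong to lists $A_k$ with $k\ge r$ or to $B$- or $C$-lists. Its destinations are $A$-destinations outside $W$. So $n$ is the only customer with both stops in the segment, and the result is feasible.

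Reversing a tour and interchanging all signs preserves feasibility. If the letters $A$ and $C$ are also interchanged, the two paths in (5) trade places. This symmetry turns (a) and (c) into (b) and (d).

Now consider $D(\sigma)$. A rotation of one arc on the path and one arc on the cycle opens the cycle and inserts it into the path. In (a) and (b), the insertion takes place after all $A$-origins and before all $C$-destinations. The cycle contains only $A$-destinations and $C$-origins, so the result is feasible.

In (c), the first rotation moves the segment from $-b_1$ to $-a_2$ out of the cycle and into $-C_j$, after all $A$-origins. The second inserts the rest of the cycle into $+A_r$. By (F), the destinations in this rest belong to lists $A_k$ with $k<r$, whose origins precede $+A_r$. The $C$-origins in it precede all $C$-destinations. The result is feasible.

In (d), the first rotation moves the segment from $+b_1$ to $+a_2$ out of the cycle and into $+A_j$, before all $C$-destinations. The second inserts the rest of the cycle into $-C_r$, after all $A$-origins. By (F), the origins in this rest belong to lists $C_k$ with $k<r$. Their destinations follow $-C_r$ in $-C^\downarrow$. The result is again feasible. ∎

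### 4.3. Blocked Patterns

Fix one of the two models and a valid inequality $w\cdot x\ge\beta$. Say that $\sigma$ is *cut off* if $T(\sigma)$, or $D(\sigma)$ in the directed model, violates this inequality.

For distinct $a,b\in M$, let $w_s(a,b)$ be the coefficient of $(sa,sb)$, and put $w_s(a,a)=0$. A rotation changes $w\cdot x$ by

$$\Delta_s=\sum_{i=1}^k w_s(a_i,b_{i+1})-\sum_{i=1}^k w_s(a_i,b_i).\tag{6}$$

A pattern is *blocked* in $\sigma$ if $\Delta_s>0$ for every choice of links.

THEOREM 4.2. *If $\sigma$ is cut off, then every set of more than $K/3+2$ names contains all the names of some pattern blocked in $\sigma$.*

PROOF. Every operation in Theorem 4.1 must increase $w\cdot x$, so the patterns in (a) and (b) are blocked. The two rotations in (c) have opposite signs. They therefore act on different edges, and their changes add. At least one of the two patterns is blocked, since otherwise both changes could be chosen nonpositive. The same holds in (d).

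Let $S$ be a set of names that contains no blocked pattern. If $S$ contains a $B$-name, then by (a) and (b) it contains only $B$-names. If $S$ uses just one letter, then $|S|\le2L$.

In the remaining case, $S$ contains both $A$-names and $C$-names, and no $B$-name. Discard its $A$-name of largest index. By (c), the other $A$-indices all have the same parity. So $S$ has at most $L+1$ $A$-names, and by (d) it has at most $L+1$ $C$-names. Hence $|S|\le2L+2=K/3+2$. ∎

## 5. NUMBER OF ARRANGEMENTS CUT OFF

### 5.1. Containers

A blocked pattern confines the links of its lists to sets, called containers, drawn from a small family.

LEMMA 5.1. *Let $\Omega$ be a finite nonempty set, $k\in\{2,3\}$, $H\subset\Omega^k$, and $t$ a positive integer. There is a family of at most $(|\Omega|+1)^{2t}$ tuples $(Q_1,\dots,Q_k)$ of subsets of $\Omega$ such that*

(i) *every tuple satisfies $|H\cap(Q_1\times\dots\times Q_k)|\le2|\Omega|^k/t$, and*

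(ii) *if $\Lambda_1\times\dots\times\Lambda_k$ is disjoint from $H$, then some tuple has $\Lambda_i\subset Q_i$ for all $i$.*

PROOF. First let $H\subset\Omega\times\Omega'$, where $\Omega'$ is any finite nonempty set. For each $F\subset\Omega$ with $|F|\le t$, put

$$\begin{aligned}
Q'(F)&=\{v\in\Omega'\mid (u,v)\notin H\text{ for all }u\in F\},\\
Q(F)&=\{u\in\Omega\mid (u,v)\in H\text{ for at most }|\Omega'|/t\text{ elements }v\in Q'(F)\}.
\end{aligned}$$

There are at most $(|\Omega|+1)^t$ such pairs, and $|H\cap(Q(F)\times Q'(F))|\le|\Omega||\Omega'|/t$.

Suppose $\Lambda\times\Lambda'$ is disjoint from $H$. Start with $F=\emptyset$, and add an element of $\Lambda\setminus Q(F)$ to $F$ for as long as one exists. Each addition removes more than $|\Omega'|/t$ elements from $Q'(F)$, so there are fewer than $t$ additions. At the end $\Lambda\subset Q(F)$. Also $\Lambda'\subset Q'(F)$, because $F\subset\Lambda$. This settles $k=2$.

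For $k=3$, apply this construction with $\Omega'=\Omega^2$. It gives a pair $(Q_1,G)$ with $\Lambda_1\subset Q_1$ and $\Lambda_2\times\Lambda_3\subset G$. Apply it again to the relation $\Omega^2\setminus G$. This gives $Q_2\supset\Lambda_2$ and $Q_3\supset\Lambda_3$ with $|(Q_2\times Q_3)\setminus G|\le|\Omega|^2/t$. An element of $H\cap(Q_1\times Q_2\times Q_3)$ lies either in $H\cap(Q_1\times G)$ or in $\Omega\times((Q_2\times Q_3)\setminus G)$. Each of these sets has at most $|\Omega|^3/t$ elements. The two steps produce at most $(|\Omega|+1)^{2t}$ tuples. ∎

From now on, put

$$\Omega=M\times M,\qquad \theta=\frac1{3K^2},\qquad t=6\cdot3^9K^{30}=\frac{6}{(\theta^3K^{-4})^3}.$$

Let $H_{s,k}$ be the set of all tuples $((a_1,b_1),\dots,(a_k,b_k))\in\Omega^k$ for which (6) is nonpositive. Repeated customers are allowed. The set $H_{s,k}$ depends on $w$ but not on $\sigma$.

Say that $Q\subset\Omega$ *admits* a customer $b$ if $(a,b)\in Q$ for at least $\theta\nu$ customers $a$.

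LEMMA 5.2. *Let $k\in\{2,3\}$. If $|H_{s,k}\cap(Q_1\times\dots\times Q_k)|\le2\nu^{2k}/t$, then at most $\nu/K^4$ customers are admitted by all of $Q_1,\dots,Q_k$.*

PROOF. Let $Z$ be the set of these customers. For $\mathbf a\in M^k$, let $d(\mathbf a)$ be the number of $b\in Z$ with $(a_i,b)\in Q_i$ for all $i$. The average of $d$ is at least $|Z|\theta^k$.

Consider the pairs $(\mathbf a,\mathbf b)\in M^k\times Z^k$ such that $(a_i,b_j)\in Q_i$ for all $i$ and $j$. By convexity, their number is

$$\sum_{\mathbf a}d(\mathbf a)^k\ \ge\ \nu^k\big(|Z|\theta^k\big)^k.$$

Cyclic shifts of $\mathbf b$ divide these pairs into orbits of size at most $k$. In each orbit, a pair maximizing $\sum_i w_s(a_i,b_i)$ makes (6) nonpositive. It therefore gives an element of $H_{s,k}\cap(Q_1\times\dots\times Q_k)$, and different orbits give different elements. Hence

$$\left(\frac{|Z|\theta^k}{\nu}\right)^k\le\frac{2k}{t}\le\big(\theta^3K^{-4}\big)^3\le\big(\theta^kK^{-4}\big)^k,$$

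and $|Z|\le\nu/K^4$. ∎

### 5.2. The Lower Bound

THEOREM 5.3. *Let $m\ge30K$. In either model, the fraction of arrangements cut off by one valid inequality is at most*

$$3^{-\nu}\exp\!\big(O(K^{33}\log\nu+\nu/K)\big),$$

*where the implied constant is absolute.*

PROOF. For each $s$ and $k$, fix the family that Lemma 5.1 gives for $H_{s,k}$. Suppose $\sigma$ is cut off. If $(s;X_1,\dots,X_k)$ is blocked in $\sigma$, the product of the link sets of $X_1,\dots,X_k$ is disjoint from $H_{s,k}$. Choose a tuple of containers for these link sets, and attach $Q_i$ to the name $X_i$.

The *record* of $\sigma$ specifies which patterns are blocked and which tuple is chosen for each. The number of records is at most

$$\big(1+(\nu^2+1)^{2t}\big)^{2K^3}=\exp\!\big(O(K^{33}\log\nu)\big).\tag{7}$$

Fix a record that occurs. For each name $X$, let $Q_X$ be the intersection of the containers attached to $X$, with $Q_X=\Omega$ if there are none. In every arrangement with this record, all links of $X$ lie in $Q_X$. Put

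$$S(b)=\{X\mid Q_X\text{ admits }b\}.$$

If $|S(b)|>K/3+2$, then by Theorem 4.2 the set $S(b)$ contains all the names of a blocked pattern. Every container of that pattern then admits $b$. By Lemma 5.2, it follows that

$$|S(b)|\le K/3+2\quad\text{for all but at most }2K^3\cdot\nu/K^4=2\nu/K\text{ customers }b.\tag{8}$$

We count the arrangements with this record by first assigning the customers to names and then ordering each list. Suppose $u$ of the $m$ customers assigned to $X$ are not admitted by $Q_X$. Place a dummy symbol at the head of the list. Each of these $u$ customers has at most $\theta\nu+1$ possible immediate predecessors, counting the dummy.

Once these predecessors are chosen, at most $(m-u)!$ orders remain. Indeed, a consistent choice joins the $m+1$ symbols into $m+1-u$ blocks, and the block of the dummy comes first. Since

$$\frac{m!}{(m-u)!}\ge(m!)^{u/m}\ge(m/e)^u,$$

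the number of orders of the list is at most

$$m!\left(\frac{e(\theta\nu+1)}{m}\right)^u=m!\left(\frac e{3K}+\frac em\right)^u\le m!\,K^{-u}.$$

The last step uses $m\ge30K$ and $11e<30$.

Thus an assignment contributes at most $(m!)^K$ arrangements, times a factor $1/K$ for each customer $b$ assigned to a name outside $S(b)$. Sum over all maps from $M$ to the names. By (8) and the inequality $K+1\le3(K/3+3)$, the record belongs to at most

$$(m!)^K\prod_{b\in M}\big(|S(b)|+1\big)\le(m!)^K\,(K/3+3)^\nu\,3^{2\nu/K}$$

arrangements.

There are at most $(\nu+1)^K$ multinomial coefficients of order $\nu$ with $K$ parts. They sum to $K^\nu$, and $\nu!/(m!)^K$ is the largest. Hence $\nu!\ge(m!)^KK^\nu/(\nu+1)^K$. One record therefore accounts for a fraction of at most

$$3^{-\nu}\,(1+9/K)^\nu\,3^{2\nu/K}\,(\nu+1)^K$$

of all arrangements. Multiplying by (7) proves the theorem. ∎

PROOF OF THEOREM 2.1. The upper bounds follow from Theorem 3.1. For the lower bounds, take $L=\lceil n^{1/34}\rceil$ and $m=\lfloor(n-1)/K\rfloor$. For large $n$, we have $m\ge30K$ and $1\le n-\nu\le K$. By Theorem 5.3, one valid inequality cuts off a fraction of at most $3^{-n+O(n^{33/34}\log n)}$ of the arrangements.

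Every $T(\sigma)$ is an infeasible tour, so a system attaining $\mathrm{pc}(n)$ cuts off every arrangement. Every $D(\sigma)$ is an integer point other than a feasible route, so a formulation of the directed model also cuts off every arrangement. Both systems therefore have at least $3^{n-O(n^{33/34}\log n)}$ members. ∎

## 6. METRIC COSTS AND DIRECTED VARIABLES

### 6.1. Metric Costs

One might hope that a smaller system gives nearly the right optimum when costs are distances. In the worst case, it does no better than ignoring precedence altogether. Place the vertices at locations in a metric space, allowing locations to coincide, and let the edge $(+0,-0)$ cost nothing.

THEOREM 6.1. *Fix a system of fewer than $\mathrm{pc}(n)$ valid inequalities in the edge variables, and let $z$ be the length of a shortest tour satisfying it. The shortest feasible route always has length at most $3z$. For some placement of the vertices, $z=1$ and the shortest feasible route has length 3.*

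PROOF. Take a tour of length $z$. Traverse it forward, backward and forward again, making the pickups on the first pass and the deliveries on the third. Shortcutting gives a feasible route of length at most $3z$.

Some infeasible tour satisfies the system. Let $i$ be a violated customer of this tour. Put the vertices up to and including $-i$ at the point 0 of the real line, and all others at the point 1. This tour has length 1, and none is shorter. A feasible route visits $+0,+i,-i,-0$ in this order, so its length is at least 3. ∎

### 6.2. Precedence in the Directed Model

The lower bound for $\mathrm{pc}(n)$ does not follow merely from the existence of $3^n$ closed sets. The directed model has the same closed sets, yet its infeasible tours are exponentially easier to remove.

THEOREM 6.2. $\mathrm{pc}_d(n)=O(2.9^n)$.

PROOF. Use three classes of inequalities. The first is the directed form of (4), for closed sets with $|I|\le7n/9$. The second is its mirror image, obtained by reversing all arcs and interchanging all signs. The third is

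$$\sum_{\substack{u,v\in W\\ u\ne v,\ v\ne-i}}x(u,v)\le|W|-2,\tag{9}$$

for every customer $i$ and every set $W$ of at most $4n/9$ stops containing $+i$ and $-i$. A tour violating (9) visits $W$ consecutively, starting at $-i$, and so is infeasible. Hence (9) is valid.

Consider a tour with a violated customer $i$, and let $W$ be its segment from $-i$ to $+i$. Let $I$ be the initial set of stops constructed in the proof of Theorem 3.1. Let $J$ be the mirror-image set, constructed backward from $-0$. The set $I$ ends before $-i$, and $J$ begins after $+i$. Therefore $|I|+|J|+|W|\le2n$, and so

$$|I|\le7n/9,\qquad\text{or}\qquad|J|\le7n/9,\qquad\text{or}\qquad|W|\le4n/9.$$

In each case the tour violates an inequality of the corresponding class.

For $0<\lambda\le1$, the number of closed sets with at most $7n/9$ stops is at most $(1+\lambda+\lambda^2)^n\lambda^{-7n/9}$. For $\lambda=7/10$, this is less than $2.895^n$. The number of sets with at most $4n/9$ stops is at most $(1+\lambda)^{2n}\lambda^{-4n/9}$. For $\lambda=2/7$, this is also less than $2.895^n$. The three classes together have at most $(n+2)\,2.895^n$ members. ∎

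The lower bounds in this paper concern systems that are fixed before the costs are known and that use no additional variables. Additional variables permit formulations of polynomial size [4], and a branch-and-cut algorithm may need only a few constraints for a particular instance. The subexponential factor in Theorem 2.1 and the exact growth rate of $\mathrm{pc}_d(n)$ remain to be determined.

## REFERENCES

1. K.S. Ruland and E.Y. Rodin, The pickup and delivery problem: Faces and branch-and-cut algorithm, *Computers Math. Applic.* **33** (12), 1–13 (1997).
2. I. Dumitrescu, S. Ropke, J.-F. Cordeau and G. Laporte, The traveling salesman problem with pickup and delivery: Polyhedral results and a branch-and-cut algorithm, *Math. Programming* **121**, 269–305 (2010).
3. R.G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, *Discrete Math.* **11**, 119–124 (1975).
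4. V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Math. Programming* **154**, 407–425 (2015).
5. D.J. Kleitman and K.J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* **41**, 167–172 (1982).
6. J. Balogh, R. Morris and W. Samotij, Independent sets in hypergraphs, *J. Amer. Math. Soc.* **28**, 669–709 (2015).
7. D. Saxton and A. Thomason, Hypergraph containers, *Invent. Math.* **201**, 925–992 (2015).
8. T. Kővári, V.T. Sós and P. Turán, On a problem of K. Zarankiewicz, *Colloq. Math.* **3**, 50–57 (1954).
9. E. Balas, M. Fischetti and W.R. Pulleyblank, The precedence-constrained asymmetric traveling salesman polytope, *Math. Programming* **68**, 241–265 (1995).
10. H.N. Psaraftis, A dynamic programming solution to the single vehicle many-to-many immediate request dial-a-ride problem, *Transportation Sci.* **14**, 130–154 (1980).
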